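# On the Choice of Canonical Transformation for a Quartic Polynomial Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quartic potential usually has many canonical duals, one for each way of writing its leading form $P$ as a sum of squares. This paper determines when a good choice among them always removes the duality gap. For problems without a linear term, this is possible for every quadratic term if and only if $P=q_1q_2$ with $q_1,q_2\ge0$, or $P=q_1^2+q_2^2$ with $q_1\ge0$, where $q_1,q_2$ are quadratic forms. In every dimension, these are exactly the forms for which the linear perturbation method can always be made to work. They are also exactly the forms for which every nonnegative even quartic with leading form $P$ is a sum of squares. For arbitrary linear terms, the gap can always be removed if and only if $P$ is a square. If the geometrical measure may contain linear terms, it can also be removed for all products $q_1q_2$ in three variables.

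## 1. Introduction and Motivation

Gao and Wu [10] proved the triality theorem for a quadratic function plus a sum of $m$ double-well potentials. Its min-max part identifies a global minimizer, provided that the canonical dual has a critical point in its positive semidefinite region. Their Example 4 has no linear term and four global minimizers. They recover one of these by adding a small linear term, and they propose this perturbation as a remedy when the required critical point is missing.

There is a second remedy, because the dual is not determined by the function being minimized. For instance,
$$x_1^4+x_2^4=(x_1^2)^2+(x_2^2)^2=(x_1^2-x_2^2)^2+(\sqrt2\,x_1x_2)^2 ,$$
and the two expressions produce different duals. A failure of min-max duality might therefore only reflect a poor choice of transformation. We ask: *for which potentials can every failure be repaired by changing the transformation and perturbing the linear term?*

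The closest earlier results concern particular potentials. A single double well has no duality gap [9, 14]. Ahmadi, Dibek and Hall [1, Theorem 3.3] found a nonnegative even polynomial with leading form $x_1^4+x_2^4+x_3^4$ that is not a sum of squares. Cartis and Zhu [6] contrast such separable leading forms with $|x|^4$, for which adding a quadratic preserves sum-of-squares exactness. Zălinescu's analysis of triality [15] keeps the transformation fixed. Blekherman, Smith and Velasco [4] extend Hilbert's theorem to spaces of polynomials in which all coefficients vary, whereas here the leading form is prescribed.

Section 2 makes the question precise. Section 3 answers it for problems without a linear term, and Section 4 treats arbitrary linear terms. Examples are given in Section 5. Auxiliary lemmas are collected in an Appendix, which is followed by concluding remarks.

## 2. Canonical Transformations: A Brief Review and a Question

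Fix a nonzero quartic form $P$ on $\mathbb R^n$ that is a sum of squares (sos), and consider
$$\mu(A,f)=\min_{x\in\mathbb R^n}\Big\{\Pi(x)=\tfrac12P(x)+a(x)-f^Tx\Big\},\qquad a(x)=\tfrac12x^TAx .$$
We call $f$ the *load*. We call the symmetric matrix $A$ *admissible* if $a(x)>0$ at every nonzero real zero of $P$. When $P$ is positive definite, every $A$ is admissible.

For admissible $A$, the function $\frac12R^2P+a$ is positive on the unit sphere for large $R$. Hence $\Pi$ is coercive, locally uniformly in $(A,f)$. Its minimizers are locally bounded, and $\mu$ is continuous.

A *canonical measure* is a map
$$\Lambda(x)=\big(\tfrac12x^TB^kx\big)_{k=1}^m\quad\text{with}\quad|\Lambda|^2=P,$$
where $m$ is arbitrary. This covers the potentials $\frac12\sum\beta_k(\Lambda_k-d_k)^2$ of [10]: the weights are absorbed into $B^k$, and the constants $d_k$ into $A$ and a translation of the dual variable. The total complementary function is
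$$\Xi(x,\varsigma)=\varsigma\cdot\Lambda(x)-\tfrac12|\varsigma|^2+a(x)-f^Tx=\Pi(x)-\tfrac12|\Lambda(x)-\varsigma|^2. \tag{1}$$
Put $G(\varsigma)=A+\sum_k\varsigma_kB^k$, and let $\mathcal S_a^+$ be the set where $G(\varsigma)\succeq0$ and $f$ lies in the range of $G(\varsigma)$. On this set the canonical dual is
$$\Pi^d(\varsigma)=\min_x\Xi(x,\varsigma)=-\tfrac12f^TG(\varsigma)^\dagger f-\tfrac12|\varsigma|^2 .$$

Let $D(A,f)\in[-\infty,\mu(A,f)]$ be the supremum of $\Pi^d$ over $\mathcal S_a^+$ and over *all* canonical measures. We call $\mu-D$ the *intrinsic gap*. It is governed by the compact set
$$\mathcal K=\{c:\ c\text{ is a quadratic form and }P-c^2\text{ is sos}\}.$$
Note that $t\mathcal K\subset\mathcal K$ for $|t|\le1$.

**Lemma 2.1.** *For admissible $A$,*
$$D(A,f)=\max_{t\ge0,\ c\in\mathcal K}\ \inf_x\Big\{tc(x)+a(x)-f^Tx-\tfrac12t^2\Big\}. \tag{2}$$
*The set of $(A,f)$ with positive intrinsic gap is open. The gap vanishes if and only if, for some canonical measure, $\Xi$ has a critical point with $G\succeq0$.*

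**Proof.** Write $\varsigma=te$ with $|e|=1$. Completing $e$ to an orthonormal basis shows that $e\cdot\Lambda\in\mathcal K$. Conversely, each $c\in\mathcal K$ is the first component of a canonical measure.

The infimum in (2) is upper semicontinuous in $(t,c,A,f)$ and is at most $-t^2/2$. So the maximum is attained and $D$ is upper semicontinuous, which gives openness.

If $\bar x$ minimizes $\Pi$ and $\Pi^d(\varsigma)=\mu$, then (1) forces $\varsigma=\Lambda(\bar x)$, and $\bar x$ minimizes $\Xi(\cdot,\varsigma)$. Conversely, at a critical point with $G\succeq0$ we have $\Pi^d(\varsigma)=\Xi(\bar x,\varsigma)=\Pi(\bar x)$. ∎

Our question is thus for which $P$ the intrinsic gap vanishes identically, either for $f=0$ or for all $f$.

## 3. Linear Perturbation of Unloaded Problems: Classification Theorem

**Theorem 3.1 (Classification Theorem).** *The following statements are equivalent.*

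(a) *For every admissible $A$ and every $\varepsilon>0$, there are a load $f$ with $|f|<\varepsilon$ and a canonical measure for which $\Pi^d$ has a critical point with $G\succ0$.*

(b) *$D(A,0)=\mu(A,0)$ for every admissible $A$.*

(c) *Every quadratic form $b\le\sqrt P$ satisfies $b\le c$ for some $c\in\mathcal K$.*

(d) *Every nonnegative polynomial $P+(\text{quadratic form})+(\text{constant})$ is sos.*

(e) *There are real quadratic forms $q_1,q_2$ such that either*
$$\textbf{(I)}\ \ P=q_1q_2,\ \ q_1,q_2\ge0,\qquad\text{or}\qquad\textbf{(II)}\ \ P=q_1^2+q_2^2,\ \ q_1\ge0 .$$

Type II includes all squares, since $q_1=0$ is allowed.

**Proof.** *Step 1: (a)–(d) are equivalent.* By Lemma 2.1, a positive gap at $(A,0)$ persists for small $f$. So (a) implies (b).

Assume (b), and apply it to $A-\delta I$ for small $\delta>0$. We obtain a measure and a minimizer $x_\delta$ such that, with $\varsigma=\Lambda(x_\delta)$,
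$$G(\varsigma)\succeq\delta I,\qquad G(\varsigma)x_\delta=\delta x_\delta .$$
Thus $\varsigma$ is a dual critical point for the data $A$ and $f=\delta x_\delta$. The $x_\delta$ are bounded, so (a) holds.

Assume (b), and let $b\le\sqrt P$. The form $a=\delta|x|^2-b$ is admissible, and $\frac12P+a\ge\frac12P-\sqrt P\ge-\frac12$. By (2), $tc+a\ge0$ for some $t\in[0,1]$ and $c\in\mathcal K$. Letting $\delta\to0$ gives (c).

Assume (c), and let $P-2b+t^2\ge0$ with $t\ge0$. Scaling $x$ shows that $b\le t\sqrt P$. Hence $b\le tc$ for some $c\in\mathcal K$, and
$$P-2b+t^2=(P-c^2)+(c-t)^2+2(tc-b)$$
is sos. This proves (d).

Assume (d), and write $P+2a-2\mu=|\Lambda+L-\varsigma|^2$, where $\Lambda,L,\varsigma$ are homogeneous of degrees $2,1,0$. Comparing degrees gives
$$|\Lambda|^2=P,\qquad a+\varsigma\cdot\Lambda=\tfrac12|L|^2\ge0,\qquad\mu=-\tfrac12|\varsigma|^2 .$$
Hence $\Pi^d(\varsigma)=\mu$, which proves (b).

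*Step 2: (e) implies (c).* Let $b\le\sqrt P$. In Type I, $q_1-2s^2b+s^4q_2\ge0$ for all real $s$. By Lemma 6.2, this polynomial equals $|u+sv+s^2w|^2$ for some linear maps $u,v,w:\mathbb R^n\to\mathbb R^N$. Hence
$$q_1=|u|^2,\qquad q_2=|w|^2,\qquad b=-u\cdot w-\tfrac12|v|^2 .$$
Take $c=-u\cdot w$. Then $b\le c$, and $P-c^2=\sum_{i<j}(u_iw_j-u_jw_i)^2$.

In Type II, add unused variables if necessary so that $n\ge3$, and put $r=q_1+\delta|x|^2$. By Lemma 6.1, the set $\{(q_2(x),b(x)):r(x)=1\}$ is convex. It lies on or below the graph of the convex function $y\mapsto\sqrt{1+y^2}$, so a nonvertical line separates it from the epigraph. Raising the line if necessary, we obtain
$$b\le\alpha r+\beta q_2,\qquad\alpha^2+\beta^2=1 .$$
Let $\delta\to0$ along a sequence for which $(\alpha,\beta)$ converges. The limit $\alpha q_1+\beta q_2$ belongs to $\mathcal K$.

*Step 3: (c) implies an extension property.* We claim:

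**(E)** *If $P|_L=b^2$ for a subspace $L$ and a quadratic form $b$ on $L$, then $b$ extends to a quadratic form $c$ on the whole space with $c^2\le P$.*

The case $b=0$ is trivial. Otherwise, after a change of sign, $b$ is positive somewhere. Let $\pi$ be the orthogonal projection onto $L$. Given $\delta>0$, compactness of the unit sphere gives an $N$ such that
$$b(\pi x)-\delta|x|^2-N|x-\pi x|^2\le\sqrt{P(x)} .$$
Apply (c) and let $\delta\to0$. This yields $c\in\mathcal K$ with $b\le c\le|b|$ on $L$. So $c=b$ on a nonempty open subset of $L$, and hence on $L$.

Property (E) is inherited by restrictions of $P$ to subspaces. Moreover, if $L$ is a hyperplane $\{\ell=0\}$, then
$$\ell^2\ \text{divides}\ P-c^2, \tag{3}$$
because $P-c^2$ is nonnegative and vanishes on $L$.

*Step 4: a nonnegative ternary quartic with property (E) is reducible over $\mathbb C$.* By Lemma 6.4, $P=b^2$ on some plane $\{z=0\}$, with $b\ge0$. If $b=0$, then $z^2$ divides $P$, so assume $b\ne0$. By (3), $P=c^2+z^2R$ with $R\ge0$. For every real $s$,
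$$P=c_s^2+z^2R_s,\qquad c_s=c+sz^2,\qquad R_s=R-2sc-s^2z^2 .$$

Choose $v$ in the plane with $b(v)>0$, and $v'$ with $z(v')=1$. As $s\to+\infty$, the matrix of $R_s$ on the span of $v,v'$ has diagonal entries asymptotic to $-2sb(v)$ and $-s^2$, and off-diagonal entry $O(s)$. It is therefore eventually negative definite. So the middle eigenvalue of $R_s$ is nonnegative at $s=0$ and negative for large $s$. Fix an $s$ at which it vanishes.

If $R_s=\pm\ell^2$ for a linear form $\ell$, then $P=c_s^2\pm(z\ell)^2$ factors. Otherwise $R_s=\ell_1\ell_2$ with independent real linear forms, labelled so that $\ell_1$ is not a multiple of $z$.

On $\{\ell_1=0\}$ we have $P=c_s^2$. By (3), $\ell_1^2$ divides $P-(c_s+\ell_1h)^2$ for some linear form $h$. Thus
$$z^2\ell_2=2c_sh\quad\text{on }\{\ell_1=0\}. \tag{4}$$
On this plane, $c_s$ is therefore a multiple of $z^2$ or of $z\ell_2$. In particular, $b$ vanishes on the line $\{z=\ell_1=0\}$. Being semidefinite, $b$ is a multiple of $\ell_1^2$.

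If $\ell_2$ is not a multiple of $z$, the same argument shows that $b$ is a multiple of $\ell_2^2$ on $\{z=0\}$. In either case $\ell_2\in\operatorname{span}(z,\ell_1)$. Now (4) gives $c_s=\kappa z^2+\ell_1h'$ with $h'$ linear, and setting $z=0$ shows that $h'\in\operatorname{span}(z,\ell_1)$. So $P$ is a binary form in $z,\ell_1$, and it factors.

*Step 5: (E) implies (e).* An irreducible real factor that changes sign divides a nonnegative polynomial to an even power. Hence, if $P$ is reducible over $\mathbb R$, it is a square or of Type I. Assume now that $P$ is irreducible over $\mathbb R$, so that $n\ge3$.

By Bertini's theorem [12], a form irreducible over $\mathbb C$ remains so on a general three-dimensional subspace. Real subspaces are Zariski dense, so Step 4 shows that $P$ is reducible over $\mathbb C$. Therefore $P=q\bar q$, where $q=q_1+iq_2$ has rank at least $3$ and $q_1,q_2$ are independent. If a nontrivial real combination of $q_1,q_2$ is semidefinite, multiplying $q$ by a phase gives Type II.

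Suppose instead that all these combinations are indefinite. By Lemma 6.1, $(q_1,q_2)$ maps onto $\mathbb R^2$. Choose three vectors whose images form a triangle with the origin in its interior. After a small perturbation, they span a three-dimensional space on which $q$ is nondegenerate. Restricting to it, we may assume that
$$n=3,\qquad q=x^TQx,\qquad\det Q\ne0,$$
and that $\operatorname{Re}(\lambda Q)$ is indefinite for every complex $\lambda\ne0$. The Hermitian congruence
$$\operatorname{Re}(\lambda Q^{-1})=Q^{-1}\operatorname{Re}(\bar\lambda Q)\,(Q^{-1})^*$$
shows that $Q^{-1}$ has the same property. By Lemma 6.5, there is a real $y$ with $y^TQ^{-1}y=0$ such that $p=Q^{-1}y$ and $\bar p$ are independent.

The vectors $p,\bar p$ span the complexification of $L=y^\perp$, and $p^TQv=0$ for all $v\in L$. Hence $q|_L=\zeta^2$, where $\zeta$ is a complex linear form vanishing at $p$. Since $Q$ is invertible, $\zeta\ne0$. So $q(\bar p)\ne0$, and hence $\bar q(p)\neq0$.

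Apply (E) to $P|_L=(\zeta\bar\zeta)^2$. The extension $c$ vanishes at $p$, so (3) gives $\nabla P(p)=0$. But
$$\nabla P(p)=\bar q(p)\nabla q(p)=2\bar q(p)\,y\ne0 .$$
This contradiction completes the proof. ∎

**Remark 1.** If (e) fails, there is an open neighborhood of some $(A,0)$ on which min-max duality fails for every canonical measure. This is the generic situation for $m,n\ge3$, even with all $B^k\succ0$. Indeed, reducibility over $\mathbb C$ is a Zariski closed condition, and $x_1^4+x_2^4+x_3^4$ is irreducible.

**Remark 2.** Sufficiency in Type II is a standard use of Brickman's theorem, and one measure serves for all $A$. A similar semidefiniteness condition occurs in the description of rank-one generated cones with two constraints [2]. In Type I the measure may have to vary with $A$; see Example 2.

## 4. Refined Theory for General Loads

We begin with a characterization of squares.

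**Lemma 4.1.** *If $P$ is not the square of a quadratic form, there are $u,v\in\mathbb R^n$ such that*
$$P(u+tv)=t^4+\alpha t^2+\beta t+\gamma,\qquad\beta\ne0 .$$

**Proof.** Suppose not. Then, whenever $P(v)>0$,
$$\nabla P(v)\cdot u=0\ \Longrightarrow\ \nabla P(u)\cdot v=0. \tag{5}$$
Fix $v$ with $P(v)=1$. The hyperplane $H=\nabla P(v)^\perp$ is complementary to $v$. By (5), there is a quadratic form $b$ on $H$ with
$$P(u+tv)=t^4+2b(u)t^2+P(u),\qquad u\in H.$$
Fix $u\in H$ and write $\phi(t,y)=P(tv+yu)=t^4+2bt^2y^2+py^4$, where $b=b(u)$ and $p=P(u)$. The gradient $\nabla\phi(1,\varepsilon)$ is orthogonal to $(\tau,1)$ with $\tau=-b\varepsilon+O(\varepsilon^3)$. By (5),
$$0=\nabla\phi(\tau,1)\cdot(1,\varepsilon)=4\varepsilon(p-b^2)+O(\varepsilon^3).$$
So $p=b^2$, and $P(u+tv)=(t^2+b(u))^2$, a contradiction. ∎

**Theorem 4.2 (Single-Well Theorem).** *The intrinsic gap vanishes for all admissible $A$ and all $f$ if and only if $P$ is the square of a quadratic form. This remains true if one allows all transformations $\frac12P=V\circ\Lambda$ with $V$ convex and $\Lambda$ homogeneous quadratic.*

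**Proof.** Sufficiency follows from the classical chord argument of trust-region theory. Let $P=q^2$ with $q=\frac12x^TBx$. Let $\bar x$ be a global minimizer, and put $\varsigma=q(\bar x)$ and $G=A+\varsigma B$. Then $G\bar x=f$, and
$$0\le\Pi(\bar x+h)-\Pi(\bar x)=\tfrac12h^TGh+\tfrac12\big(q(\bar x+h)-\varsigma\big)^2 .$$
If $B\bar x=0$, then $G=\nabla^2\Pi(\bar x)\succeq0$. Otherwise, the vectors $h$ with $h^TB\bar x\ne0$ and $q(h)\ne0$ are dense. A nonzero multiple of each such $h$ makes the last term vanish, so again $G\succeq0$.

For necessity, take any $V,\Lambda$ and any $\varsigma$ with $V^*(\varsigma)$ finite. The associated dual value is $\inf_x\Xi$, where
$$\Xi=\varsigma\cdot\Lambda-V^*(\varsigma)+a-f^Tx.$$
The Fenchel–Young inequality gives $\varsigma\cdot\Lambda-V^*(\varsigma)\le P/2$. Setting $x=0$ shows that $V^*(\varsigma)=\tau^2/2$ for some $\tau\ge0$. Scaling $x$ then gives $\varsigma\cdot\Lambda\le\tau\sqrt P$. Hence $\Xi\le\Pi-\frac12(\sqrt P-\tau)^2$. For any two points $x_\pm$, it follows that
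$$\inf_x\Xi\le\max_\pm\Pi(x_\pm)-\tfrac18\Big(\sqrt{P(x_+)}-\sqrt{P(x_-)}\Big)^2. \tag{6}$$
The right side does not depend on the transformation.

Suppose $P$ is not a square, and take $u,v$ from Lemma 4.1. Let $u+t(x)v$ be the orthogonal projection of $x$ onto the line $u+\mathbb Rv$, and let $\rho(x)$ be the squared distance to this line. Up to an irrelevant constant,
$$\Pi_N=\tfrac12\big[P-(\alpha+2)t(x)^2-\beta t(x)-\gamma+1+N\rho\big]$$
is a function of the form $\Pi$. Since $P(v)>0$, its quadratic part is admissible for all $N$ at least some $N_0$. On the line it equals $\frac12(t^2-1)^2$.

The minimizers of $\Pi_N$ lie in the compact set $\{\Pi_{N_0}\le0\}$ and approach the line as $N\to\infty$. Therefore $\min\Pi_N\to0$. At $x_\pm=u\pm v$ we have $\Pi_N(x_\pm)=0$ and $P(x_+)-P(x_-)=2\beta\ne0$. By (6), all dual values lie below a negative constant independent of $N$. The gap is thus positive for large $N$. ∎

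In [11], the measure $\Lambda$ may also contain linear terms. Call such a $\Lambda$ an *affine measure* if $|\Lambda|^2-P$ has degree at most two, the difference being absorbed into $a$. By (1), some affine measure closes the gap if and only if $\Pi-\mu$ is sos.

Theorem 3.1(d) shows that Types I and II remain the only candidates for identically vanishing gap. For Type I in three variables, the extra freedom overcomes the obstruction of Theorem 4.2.

**Theorem 4.3 (Product Theorem).** *Let $q_1,q_2$ be positive semidefinite quadratic forms on $\mathbb R^3$, and let $r$ be a polynomial of degree at most two. If $q_1q_2+r\ge0$, then $q_1q_2+r$ is sos.*

**Proof.** The sos cone is closed, and increasing $q_1,q_2$ preserves nonnegativity. So we may assume that both are positive definite and that their conics meet in four distinct points $[p_1],\dots,[p_4]\in\mathbb{CP}^2$. No three of these are collinear.

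For small $\varepsilon>0$, the form $q_1q_2-\varepsilon|x|^4$ is sos. Hence $q_1q_2+r+\gamma$ is sos for large $\gamma$. Suppose the least such $\gamma$ is positive. The homogenization
$$F(x,w)=q_1q_2+w^2\tilde r(x,w)$$
of this polynomial is then strictly positive and lies on the boundary of the sos cone.

By Lemma 6.3, $F=|g|^2$, where the four components of $g$ span a space $U$ of quadratic forms with no common complex projective zero. Regard $g$ as quaternion-valued, and write $g=g_2(x)+wg_1(x)+w^2g_0$. Then
$$|g_2|^2=q_1q_2,\qquad\langle g_2,g_1\rangle=0,$$
and $g_2$ has no zero in $\mathbb C^3\setminus\{0\}$. Inner products are extended bilinearly over $\mathbb C$. By Lemma 6.6, $g_2=\alpha\beta$ with $\alpha,\beta$ linear and $\{|\alpha|^2,|\beta|^2\}=\{q_1,q_2\}$.

Let $E$ be the space of real linear maps $\eta:\mathbb R^3\to\mathbb H$ satisfying $\langle g_2(p_j),\eta(p_j)\rangle=0$ for all $j$. These four conditions are stable under conjugation, and we claim that they are independent. The $p_j$ satisfy a unique linear relation, with all coefficients nonzero. So a nontrivial relation among the tensors $g_2(p_j)\otimes p_j$ would make all $g_2(p_j)$ proportional. Their common line would be real, by conjugation, and also isotropic. This is impossible, so $\dim E=8$.

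For $\kappa,\lambda\in\mathbb H$, the map $\kappa\beta+\alpha\lambda$ lies in $E$, because
$$\langle\alpha\beta,\kappa\beta+\alpha\lambda\rangle=|\beta|^2\langle\alpha,\kappa\rangle+|\alpha|^2\langle\beta,\lambda\rangle .$$
It vanishes only for $\kappa=\lambda=0$, since $q_1,q_2$ are not proportional. So these maps exhaust $E$, and $g_1$ is one of them. Therefore
$$g=(\alpha+\kappa w)(\beta+\lambda w)+\theta w^2=u\bar v+\theta w^2,$$
where $\theta\in\mathbb H$, the maps $u,v:\mathbb R^4\to\mathbb H$ are linear, and $\operatorname{rank}u\ge3$. Multiplying on the left by a unit quaternion, we may take $\theta$ real.

Let $h_0,\dots,h_3$ be the components of $g$, with $h_0$ the real part. Lagrange's identity gives
$$h_1^2+h_2^2+h_3^2=|u|^2|v|^2-\langle u,v\rangle^2=|u\wedge v|^2. \tag{7}$$
Thus the six components of $u\wedge v$ occur in an sos representation of $F$, and so lie in $U$.

Having no common zero, $h_0,\dots,h_3$ form a regular sequence. In particular, they are algebraically independent and admit no syzygy with linear coefficients. By independence, (7) forces
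$$u\wedge v=h_1\omega_1+h_2\omega_2+h_3\omega_3$$
with constant orthonormal $\omega_i\in\bigwedge^2\mathbb R^4$. Wedging with $u$ gives a syzygy with linear coefficients, so $u\wedge\omega_1=0$ identically.

The vectors whose wedge product with a nonzero bivector vanishes span at most two dimensions. This contradicts $\operatorname{rank}u\ge3$. ∎

## 5. Examples

The potential in Example 4 of [10] has two semidefinite wells, so it is of Type II. Three wells already behave differently.

**Example 1 ($m=n=3$).** Let
$$F(x)=\sum_{i=1}^3(x_i^2-1)^2+4(x_1+x_2+x_3)^2=2\Pi(x)+3 .$$
Its leading form is that of the example in [1]. Here the gap can be bounded by hand.

Write $x=y+se$ with $e=(1,1,1)$ and $y\in L=e^\perp$, and put $r=|y|^2$. Then $\sum y_i^4=r^2/2$ and $(\sum y_i^3)^2\le r^3/6$. Expanding gives
$$F=1+\tfrac12(r-2)^2+4s\sum y_i^3+(6r+30)s^2+3s^4 .$$
Drop $3s^4$, minimize over $s$, and use $r^3\ge12r-16$. We obtain
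$$F-\tfrac34\ \ge\ \frac{14r^3+18r^2-279r+405}{36(r+5)}\ \ge\ \frac{18r^2-111r+181}{36(r+5)}\ >\ 0 .$$

A finite value in (2) requires $tc\ge|x|^2$ on $L$, so $t\operatorname{tr}(c|_L)\ge2$. Let $v_1,v_2,v_3$ be the permutations of $(2,2,-3)$. Since $|c|\le\sqrt P$,
$$25\operatorname{tr}(c|_L)=\sum_jc(v_j)-\tfrac13c(e)\le3\sqrt{113}+\tfrac{\sqrt3}{3}<32.5 .$$
Hence $t>20/13$. Every canonical dual bound for $F$ is therefore below $0.64$, while $\min F>0.75$. By Lemma 2.1, no sufficiently small load repairs this.

**Example 2 (No single measure suffices).** Let $P=|u|^2|v|^2$ with $u,v\in\mathbb R^2$, a form of Type I. Both forms $b_\pm=u_1v_1\pm u_2v_2$ are bounded above by $\sqrt P$.

Suppose that one measure $\Lambda$ closed the gap at $f=0$ for every admissible $A$. Step 1 would give vectors $\varsigma_\pm$ with $|\varsigma_\pm|\le1$ and $\varsigma_\pm\cdot\Lambda\ge b_\pm$. At $u=v=(1,0)$ we have $b_\pm=1=|\Lambda|$, so $\varsigma_+=\varsigma_-$.

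The form $c=\varsigma_\pm\cdot\Lambda$ is bilinear in $(u,v)$, because $c^2\le P$. A nonnegative bilinear form is zero, so $b_+=c=b_-$, a contradiction.

**Example 3 (Type II under load).** Let $P=x_1^4+x_2^2x_3^2$. In any sos representation of $P$ plus a quadratic, the Newton polytope of $P$ confines the quadratic parts to $\operatorname{span}(x_1^2,x_2x_3)$. After an orthogonal change, these parts are $(x_1^2,x_2x_3,0,\dots,0)$.

The first two linear parts then satisfy $x_1^2L_1+x_2x_3L_2=0$, so they vanish. Affine measures therefore give no better bound than homogeneous ones. By Theorem 4.2, some nonnegative polynomial $P+r$ with $\deg r\le2$ is not sos. Thus Theorem 4.3 does not extend to all forms of Type II.

## 6. Appendix

The first three lemmas are known results.

**Lemma 6.1 (Dines [8], Brickman [5]).** *For real quadratic forms $q,q'$, the image of $\mathbb R^n$ under $(q,q')$ is convex. If $n\ge3$, the image of the unit sphere is also convex.*

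**Lemma 6.2 ([7]).** *A nonnegative polynomial in $(s,x)\in\mathbb R\times\mathbb R^n$ that is a quadratic form in $x$ is a sum of squares of polynomials that are linear forms in $x$.*

**Lemma 6.3 (Blekherman [3]).** *Let $F$ be a strictly positive quartic form in four variables on the boundary of the sos cone. There is a four-dimensional space $U$ of quadratic forms, with no common zero in $\mathbb{CP}^3$, such that the $h_i$ span $U$ in every representation $F=\sum h_i^2$.*

To obtain this formulation, take a functional $\ell$ on an extreme ray of the dual cone with $\ell(F)=0$. It is not a point evaluation. Let $U$ be the kernel of $h\mapsto\ell(h^2)$, and apply Corollary 2.3, Lemma 2.4 and Theorem 2.7 of [3]. The $h_i$ span $U$ because $F$ is not a sum of three squares [3, Corollary 1.4].

The next lemma also follows from Zeuthen's work on real bitangents [16]. We give a direct proof.

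**Lemma 6.4.** *Every nonnegative ternary quartic $P$ is the square of a positive semidefinite quadratic form on some plane through the origin.*

**Proof.** By compactness it suffices to treat $P+\delta|x|^4$, so let $P$ be positive definite. For each unit vector $\nu$, write $P|_{\nu^\perp}=b_1b_2$ with $b_1,b_2$ positive definite and of equal trace. The unordered pair is unique and depends continuously on $\nu$.

Suppose that $b_1\ne b_2$ for every $\nu$. The four unit eigenvectors of the nonzero traceless form $\pm(b_1-b_2)$ then define a covering space of $S^2$. This covering is trivial. Any sheet is a continuous unit tangent field on $S^2$, which is impossible. ∎

**Lemma 6.5.** *Let $M_1,M_2$ be real symmetric $3\times3$ matrices with no common kernel, all of whose nontrivial combinations are indefinite. There is a real $y$ with $y^TM_1y=y^TM_2y=0$ such that $M_1y$ and $M_2y$ are independent.*

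**Proof.** The image of the unit sphere under the two forms is compact and convex. It contains the origin, since otherwise some combination would be definite. So we may take $e_3$ to be a common zero.

If the gradients at $e_3$ are dependent, some nontrivial combination has $e_3$ in its kernel. After changing coordinates and generators, the two forms are
$$y_1y_2\qquad\text{and}\qquad y_3(\alpha y_1+\beta y_2)+r(y_1,y_2).$$
There is no common kernel, so we may assume $\alpha\ne0$. The point $(1,0,-r(1,0)/\alpha)$ is a common zero, with independent gradients $(0,1,0)$ and $(*,*,\alpha)$. ∎

Quaternionic factorizations related to the following one were used by Skopenkov and Krasauskas [13].

**Lemma 6.6.** *Let $g:\mathbb R^3\to\mathbb H$ be homogeneous quadratic, with no zero in $\mathbb C^3\setminus\{0\}$. Suppose $|g|^2=q_1q_2$ with $q_1,q_2$ positive definite. Then $g=\alpha\beta$ for linear maps $\alpha,\beta:\mathbb R^3\to\mathbb H$ with $\{|\alpha|^2,|\beta|^2\}=\{q_1,q_2\}$.*

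**Proof.** Choose a linear map $\xi:\mathbb R^3\to\operatorname{Im}\mathbb H$ with $\xi^2=-q_1$. Identify $\mathbb H\otimes\mathbb C$ with the complex $2\times2$ matrices, so that the squared norm becomes the determinant.

On the conic $C=\{q_1=0\}$, the matrix $\xi$ is nonzero and nilpotent. Its image identifies $C$ with $\mathbb{CP}^1$, and complex conjugation on $C$ becomes the antipodal map.

On $C$, the matrix $g$ has rank one. Its image and kernel define two holomorphic self-maps of $\mathbb{CP}^1$. Both commute with the antipodal map, so both have odd degree. In a parametrization of $C$, the entries of $g$ are binary quartics without a common zero. Factoring $g$ as a column times a row shows that the two degrees sum to $4$. So one of them is $1$.

Quaternionic conjugation exchanges image and kernel and reverses products. We may therefore assume that the image map has degree $1$. A Möbius map commuting with the antipodal map is induced by a unit quaternion $e$. Thus, on $C$,
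$$\operatorname{im}(e^{-1}g)=\operatorname{im}\xi=\ker\xi .$$
The real cubic map $\xi e^{-1}g$ vanishes on $C$, so it equals $-q_1\beta$ with $\beta$ linear. Multiplying on the left by $\xi$ gives $g=(e\xi)\beta$. ∎

## 7. Concluding Remarks

For the homogeneous quadratic measures of [10], the question of Section 2 is answered in all dimensions. A change of transformation followed by an arbitrarily small linear perturbation solves every coercive unloaded problem exactly when the leading form is of Type I or II. Every coercive loaded problem can be solved by some canonical dual exactly when the leading form is a square.

For affine measures with arbitrary loads, the classification is not complete. Only Types I and II can have identically vanishing gap. All forms of Type I do when $n\le3$, and some forms of Type II do not. The remaining cases are not settled here.
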